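\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Ascent Algorithms on Compact Manifolds as Exact EM Algorithms:\\ A Global Characterization with the Optimal Order of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
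\maketitle

\begin{abstract}
The directional mean shift (DMS) algorithm with the von Mises kernel is an Expectation-Maximization (EM) algorithm for a finite mixture fitted to one observation. We determine which smooth algorithms on a compact manifold have such a representation. A map is the EM map of a regular finite mixture with a prescribed likelihood if and only if it increases that likelihood away from its fixed points and, near them, is a variable-metric gradient step that does not overshoot. One mixture reproduces every iterate from every starting point, and the critical points may be degenerate or non-isolated. In dimension $q$, $O(q^2)$ components always suffice and $q(q+1)/2+1$ are sometimes necessary. In particular, Riemannian gradient ascent is an exact EM algorithm. So is the DMS algorithm with any smooth kernel having a positive second derivative, provided that it is defined on the whole sphere and the data span the ambient space.
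\end{abstract}

\section{Introduction}

The EM algorithm \citep{DLR} is defined by a missing data model, but some algorithms designed with no such model in mind turn out to be EM algorithms. \citet{CP} showed this for Gaussian mean shift by fitting an artificial mixture to a single observation. \citet{ZC} obtained the counterpart for the directional mean shift (DMS) algorithm with the von Mises kernel, using a mixture on a sphere of one more dimension. Their mixture does not give an exact EM algorithm for general kernels. They closed by proposing that a broader class of gradient-based methods on manifolds be connected to EM, with the aim of obtaining global results.

This leads to an inverse problem: given an objective function and an algorithm on a manifold, is there a finite mixture with that likelihood and that EM iteration? \citet{Meng} raised a related question, whether the minorize-maximize (MM) algorithms of \citet{LHY} form a larger class than EM. \citet{WL} describe several MM algorithms for which they knew no missing data derivation. Mean shift with a convex kernel profile is an MM algorithm \citep{FT,YT}. In the opposite direction, EM algorithms have been rewritten as variable-metric or mirror ascent \citep{XJ,KKS}.

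We solve the inverse problem for smooth algorithms on compact manifolds. The difficulty is global. The M-step equation couples the unknown mixture at a point with its derivative at the next iterate. It degenerates on the set of fixed points, which contains saddles and minima as well as modes and need not be finite. Moreover, a solution must make the next iterate the global maximizer of the Q-function, although the objective may have arbitrarily many modes and the number of components is to depend on the dimension alone.

\medskip
\noindent\textbf{Main results}\quad Let $\Theta$ be a compact connected smooth manifold of dimension $q\ge1$, without boundary.
\begin{enumerate}
\item We give two conditions that are necessary and sufficient for a smooth map of $\Theta$ to be the EM map of a regular finite mixture with a given log-likelihood. When they hold, $C_0q^2$ components suffice for an absolute constant $C_0$ (Section~\ref{sec:char}).
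\item We verify the conditions for Riemannian gradient ascent and for the DMS algorithm with general smooth kernels (Section~\ref{sec:appl}).
\item We show that the order $q^2$ is optimal on every $\Theta$, already for gradient ascent (Section~\ref{sec:lower}).
\end{enumerate}

\noindent\textbf{Notation}\quad Smooth means $C^\infty$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_k$ for a $C^k$ norm, $\Omega_q$ for the unit sphere of $\R^{q+1}$, and $\Sym_d$ for the symmetric $d\times d$ matrices. The symbols $\nabla,\nabla^2$ denote derivatives in Euclidean space or in a chart, and $\grad,\Hess,\dist$ are Riemannian. For a function of a current point $\phi$ and a candidate point $\theta$, gradients and Hessians are taken in $\theta$. We often abbreviate $F(\phi)$ to $F\phi$.

\section{Background}

\subsection{Finite Mixtures with a Single Observation}
\label{sec:mix}

A \emph{$K$-state model} is a smooth map $p=(p_1,\dots,p_K)$ on $\Theta$ with $p_k>0$ and $\sum_kp_k=1$. Its divergence and its Fisher information are
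\[
D_p(\phi,\theta)=\sum_{k=1}^Kp_k(\phi)\log\frac{p_k(\phi)}{p_k(\theta)},
\qquad
J_p=\sum_{k=1}^K\frac{dp_k\otimes dp_k}{p_k}.
\]
Suppose that a smooth $K$-component mixture with parameter $\theta\in\Theta$ is fitted to one observation. Let $\ell$ be the log-likelihood and $p$ the posterior distribution of the component label. Up to a term that depends only on $\phi$, the E-step produces
\begin{equation}\label{eq:Q}
Q(\theta|\phi)=\ell(\theta)-D_p(\phi,\theta).
\end{equation}

Conversely, every smooth pair $(\ell,p)$ comes from a mixture of the type used by \citet{ZC}. Choose $\kappa>\max_k|\ell+\log p_k|_0$ and $e\in\Omega_q$, and set
\[
t_k=\frac{\ell+\log p_k}{\kappa},\qquad \nu_k=\Big(e\sqrt{1-t_k^2},\;t_k\Big)\in\Omega_{q+1}.
\]
Take the equal-weight mixture of von Mises--Fisher densities with means $\nu_k(\theta)$ and concentration $\kappa$, and observe the north pole. The log-likelihood is $\ell$ plus a constant, and the posterior is $p$. It therefore suffices to construct $p$.

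\begin{definition}
Let $\ell:\Theta\to\R$ and $F:\Theta\to\Theta$ be smooth. A smooth function $Q(\theta|\phi)$ is a \emph{regular surrogate} for $(\ell,F)$ if, for every $\phi$,
\begin{itemize}
\item $\ell-Q(\cdot|\phi)$ is nonnegative, vanishes at $\phi$, and has a positive definite Hessian there;
\item $F\phi$ is the unique global maximizer of $Q(\cdot|\phi)$, and the Hessian there is negative definite.
\end{itemize}
We call $F$ a \emph{regular EM map for $\ell$ with $K$ components} if \eqref{eq:Q} is a regular surrogate for some $K$-state model $p$.
\end{definition}

For \eqref{eq:Q}, the first requirement says that the missing information $J_p$ is positive definite.

\subsection{Directional Mean Shift}

For data $X_1,\dots,X_n\in\Omega_q$, a bandwidth $h>0$ and a convex non-increasing kernel $L\ge0$, the density estimate and the DMS map are
\begin{equation}\label{eq:dms}
\widehat f_h(x)=\frac{c_{h,q,L}}{n}\sum_{i=1}^nL\Big(\frac{1-x^TX_i}{h^2}\Big),
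\qquad
F(x)=\frac{\nabla\widehat f_h(x)}{\|\nabla\widehat f_h(x)\|},
\end{equation}
where $c_{h,q,L}$ is a normalizing constant. The model of \citet{ZC} has $\ell=\log\widehat f_h$ and $p_i(x)\propto L((1-x^TX_i)/h^2)$. Its EM map is $F$ when $L(r)=e^{-r}$.

\begin{remark}\normalfont
For other kernels, the DMS step can even decrease the Q-function of that model, contrary to Theorem~1 of \citet{ZC}. Let $L(r)=\max(1-r,0)^2$, $h=1$, $\phi=(1,0)$, $X_1=(\frac35,\frac45)$ and $X_2=(\frac7{25},-\frac{24}{25})$. Then $F\phi$ is a positive multiple of $\frac35X_1+\frac7{25}X_2$, whose inner product with $X_2$ is $-\frac2{25}$. Thus $p_2(\phi)>0=p_2(F\phi)$ and $Q(F\phi|\phi)=-\infty$. The ascending property of DMS is not affected, but an EM representation needs a different hidden variable.
\end{remark}

\section{Ascent Algorithms as Exact EM Algorithms}

\subsection{Assumptions}

Let $S$ be the set of fixed points of $F$. We consider two conditions.
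\begin{itemize}
\item \textbf{(A1)} $\ell(F\phi)>\ell(\phi)$ for every $\phi\notin S$.
\item \textbf{(A2)} Near each $m\in S$, in some chart,
\[
\nabla\ell(\phi)=I(\phi)\,(F\phi-\phi),
\]
where $I$ is a smooth symmetric matrix function with $I(m)\succ0$ and $I(m)+\nabla^2\ell(m)\succ0$.
\end{itemize}
Condition (A1) is the ascending property. In (A2), $I(m)$ plays the role of the complete information and $I(m)+\nabla^2\ell(m)$ that of the missing information. Differentiating at $m$ gives
\begin{equation}\label{eq:rate}
DF(m)=I(m)^{-1}\big[I(m)+\nabla^2\ell(m)\big],
\end{equation}
the rate formula of \citet{DLR}. This matrix has positive eigenvalues, which is the sense in which the step does not overshoot. The map $F$ need not be injective, and $\nabla^2\ell(m)$ may be singular.

\subsection{The Characterization}
\label{sec:char}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for all $\Theta$ as above and all smooth $\ell$ and $F$, the following are equivalent:
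\begin{enumerate}
\item[(a)] conditions (A1) and (A2) hold;
\item[(b)] $(\ell,F)$ has a regular surrogate;
\item[(c)] $F$ is a regular EM map for $\ell$ with at most $C_0q^2$ components.
\end{enumerate}
\end{theorem}

Thus every MM algorithm on $\Theta$ with a regular surrogate has the same objective and the same iterates as an EM algorithm. The theorem also applies to EM itself. If an EM algorithm on $\Theta$ has a regular Q-function, then its missing data, of whatever size, can be replaced by one label with at most $C_0q^2$ values.

The substance is the implication from (a) to (c). We must solve the M-step equation
\begin{equation}\label{eq:M}
-\sum_kp_k(\phi)\,\grad\log p_k(F\phi)=\grad\ell(F\phi)\qquad(\phi\in\Theta)
\end{equation}
and make its solution a global maximizer. The components form four groups.
\begin{enumerate}
\item Rapidly oscillating copies of one universal periodic model solve \eqref{eq:M} near $S$ up to a small error.
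\item A group of $(2q+1)^2$ components removes this error. Although \eqref{eq:M} is nonlocal and degenerate, its linearization near $S$ can be solved by pointwise linear algebra. No condition on resonances or on the shape of $S$ arises.
\item A group of $O(q)$ components solves \eqref{eq:M} exactly away from $S$. It has free functions that change the equation at a point without changing it at any preimage of that point.
\item Another $O(q)$ components, whose probabilities are reciprocals of iterated exponentials, suppress all competing maxima and have almost no effect near $\theta=F\phi$.
\end{enumerate}
The groups are prepared in Appendices~\ref{app:aux} and~\ref{app:blocks} and assembled in Appendix~\ref{app:main}.

\subsection{Gradient Ascent and Directional Mean Shift}
\label{sec:appl}

Condition (A2) is easy to check. A retraction is a smooth map $(\phi,v)\mapsto\mathrm{Ret}_\phi(v)$ from $T\Theta$ to $\Theta$ with $\mathrm{Ret}_\phi(0)=\phi$ and $D\mathrm{Ret}_\phi(0)=\Id$.

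\begin{proposition}\label{prop:check}
Let $m$ be a fixed point of $F$ and a critical point of $\ell$. Then (A2) holds at $m$ in either of the following cases:
\begin{enumerate}
\item[(a)] $\nabla^2\ell(m)$ is nonsingular, and \eqref{eq:rate} holds for a matrix $I(m)\succ0$ with $I(m)+\nabla^2\ell(m)\succ0$;
\item[(b)] near $m$, $F\phi=\mathrm{Ret}_\phi(\grad_g\ell(\phi))$ for a retraction and a metric $g$ with $g+\Hess\ell\succ0$ at $m$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:appl}
\begin{enumerate}
\item[(a)] Give $\Theta$ a Riemannian metric, let $\ell$ be smooth, and let $\eta>0$ satisfy $\eta\max_\Theta\|\Hess\ell\|_{\rm op}<1$. Then $F\phi=\exp_\phi(\eta\grad\ell(\phi))$ is a regular EM map for $\ell$ with at most $C_0q^2$ components.
\item[(b)] Let $L$ be smooth, convex and non-increasing, and suppose that $\nabla\widehat f_h\ne0$ and $\widehat f_h>0$ on $\Omega_q$. The DMS map is a regular EM map for $\log\widehat f_h$ if and only if the ambient Hessian $\nabla^2\widehat f_h(m)$ is positive definite on $T_m\Omega_q$ at every fixed point $m$. In that case $C_0q^2$ components suffice, whatever $n$ and $h$ are. The condition holds if $L''>0$ and the data span $\R^{q+1}$.
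\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:appl}.

\subsection{Comparison to Embedding Theorems}

The closest general result that we know is due to \citet{Le}. She realized any metric and symmetric $3$-tensor on a compact manifold as the Fisher metric and Amari--Chentsov tensor of a model on a finite set. This prescribes $D_p$ to third order on the diagonal. Equation~\eqref{eq:M} constrains $D_p$ on the graph of $F$, which may be far from the diagonal, and global maximality constrains it on all of $\Theta\times\Theta$.

Several of our tools come from isometric embedding. The oscillating components adapt the twists of \citet{Nash54}. The use of orthogonality constraints to make a linearization algebraic, and the smoothing iteration, come from \citet{Nash56} and \citet{Moser}. The lower bound below ends with the classical dimension count for jets of isometric immersions; see \citet{GR}.

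\section{Number of Mixture Components}
\label{sec:lower}

Equation~\eqref{eq:M} consists of only $q$ scalar equations, so one might expect $O(q)$ components to suffice. They do not.

\begin{theorem}\label{thm:lower}
On every $\Theta$ there are a Riemannian metric and a smooth function $\ell$ such that $F\phi=\exp_\phi(\grad\ell(\phi))$ satisfies (A1) and (A2), while every $K$-state model solving \eqref{eq:M} has
\[
K\ge\frac{q(q+1)}2+1.
\]
\end{theorem}

In the example, small modes accumulate at one point, and the algorithm moves in every direction near each of them. This determines the whole Taylor series of $J_p$ at the accumulation point; see Appendix~\ref{app:lower}. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the least number of components that suffices for all pairs satisfying (A1) and (A2) has order exactly $q^2$.

\section{Discussions}

The representation of von Mises mean shift by a finite mixture extends to every smooth algorithm satisfying (A1) and (A2). This carries out the connection proposed by \citet{ZC}, and it also shows how much the connection can give. A statement about likelihoods and iterates holds for all regular EM maps on $\Theta$ exactly when it follows from (A1) and (A2). Any convergence theorem that goes further must use additional structure of the model.

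The result is an existence theorem. The components depend on $\ell$ and $F$, some of their probabilities are extremely small, and we have not estimated $C_0$. We reproduce the objective and the iterates of an MM algorithm, but not its original surrogate. The smoothness assumption excludes truncated polynomial kernels. Finally, Theorem~\ref{thm:lower} uses an infinitely flat critical point, so it does not determine the number of components needed for analytic or Morse objectives.

\begin{thebibliography}{99}
\bibitem[Carreira-Perpi\~n\'an(2007)]{CP} M.~\'A. Carreira-Perpi\~n\'an. Gaussian mean-shift is an EM algorithm. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 29:767--776, 2007.
\bibitem[Dempster et~al.(1977)]{DLR} A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39:1--38, 1977.
\bibitem[Fashing and Tomasi(2005)]{FT} M.~Fashing and C.~Tomasi. Mean shift is a bound optimization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 27:471--474, 2005.
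\bibitem[Gromov and Rokhlin(1970)]{GR} M.~L. Gromov and V.~A. Rokhlin. Embeddings and immersions in Riemannian geometry. \emph{Russian Math. Surveys}, 25(5):1--57, 1970.
\bibitem[Hamilton(1982)]{Ham} R.~S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.}, 7:65--222, 1982.
\bibitem[Kunstner et~al.(2021)]{KKS} F.~Kunstner, R.~Kumar, and M.~Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In \emph{AISTATS}, 2021.
\bibitem[Lange et~al.(2000)]{LHY} K.~Lange, D.~R. Hunter, and I.~Yang. Optimization transfer using surrogate objective functions. \emph{J. Comput. Graph. Statist.}, 9:1--20, 2000.
\bibitem[L\^e(2007)]{Le} H.~V. L\^e. Monotone invariants and embeddings of statistical manifolds. In \emph{Advances in Deterministic and Stochastic Analysis}, pages 231--254. World Scientific, 2007.
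\bibitem[Meng(2000)]{Meng} X.-L. Meng. Discussion of ``Optimization transfer using surrogate objective functions''. \emph{J. Comput. Graph. Statist.}, 9:35--43, 2000.
\bibitem[Moser(1961)]{Moser} J.~Moser. A new technique for the construction of solutions of nonlinear differential equations. \emph{Proc. Nat. Acad. Sci. USA}, 47:1824--1831, 1961.
\bibitem[Nash(1954)]{Nash54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.
\bibitem[Nash(1956)]{Nash56} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.
\bibitem[Wu and Lange(2010)]{WL} T.~T. Wu and K.~Lange. The MM alternative to EM. \emph{Statist. Sci.}, 25:492--505, 2010.
\bibitem[Xu and Jordan(1996)]{XJ} L.~Xu and M.~I. Jordan. On convergence properties of the EM algorithm for Gaussian mixtures. \emph{Neural Comput.}, 8:129--151, 1996.
\bibitem[Yamasaki and Tanaka(2023)]{YT} R.~Yamasaki and T.~Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.
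\bibitem[Zhang and Chen(2021)]{ZC} Y.~Zhang and Y.-C. Chen. The EM perspective of directional mean shift algorithm. arXiv:2101.10058, 2021.
\end{thebibliography}

\appendix

\section{Auxiliary Results}
\label{app:aux}

\subsection{Two Identities}

Suppose that a label $j$ has probabilities $z_j(\theta)$ and that, given $j$, a second label follows a model $p^j$. The pair has divergence
\begin{equation}\label{eq:chain}
D_z(\phi,\theta)+\sum_jz_j(\phi)D_{p^j}(\phi,\theta).
\end{equation}
In particular, if $D_j$ is a $K_j$-state divergence and $t_j>0$ are constants with $\sum_jt_j<1$, then $\sum_jt_jD_j$ is a $(1+\sum_jK_j)$-state divergence. We parametrize models by $p(u)_k=e^{u_k}/\sum_ie^{u_i}$. If $\sum_kp_k\xi_k=0$, then the derivative of $\log p(u)$ in the direction $\xi$ is $\xi$.

For a smooth vector function $w$, the symbol $[w]^j$ stands for a homogeneous polynomial of degree $j$ in the coordinates of $w$ whose coefficients are smooth functions. Any vector of the form $[w]^2$ can be written as $Rw$ with $R=[w]^1$ \emph{symmetric}. Indeed, if $c_{ijk}=c_{ikj}$, then
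\begin{equation}\label{eq:sym}
\sum_{j,k}c_{ijk}w_jw_k=\sum_jR_{ij}w_j,\qquad R_{ij}=\sum_k(c_{ijk}+c_{jik}-c_{kij})w_k.
\end{equation}

\subsection{An Implicit Function Lemma}

Our linearization is invertible only modulo the kernel of a map $\cT$ whose range need not be closed. We therefore include the required variant of the Nash--Moser argument.

\begin{lemma}\label{lem:NM}
Let $X$ and $Y$ be the spaces of smooth functions from a compact manifold without boundary to two Euclidean spaces. Let $\cT$ be a linear map from $Y$ to a normed space, bounded with respect to $|\cdot|_0$. Let $a\ge1$ be an integer and $\cU\subset X$ an open ball for $|\cdot|_a$. Suppose that a map $B:\cU\to Y$ and linear maps $B'(u):X\to Y$, $\Psi(u):Y\to X$ satisfy $\cT B'(u)\Psi(u)=\cT$ and, for all $k\ge0$ and $u,u+\xi\in\cU$,
\begin{equation}\label{eq:tame}
\begin{aligned}
|B'(u)\xi|_k&\le C_k\big(|\xi|_{k+a}+|u|_{k+a}|\xi|_a\big),\\
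|B(u+\xi)-B(u)-B'(u)\xi|_k&\le C_k|\xi|_a\big(|\xi|_{k+a}+|u|_{k+a}|\xi|_a\big),\\
|\Psi(u)R|_k&\le C_k\big(|R|_k+|u|_{k+a}|R|_0\big).
\end{aligned}
\end{equation}
Then for every $u_0\in\cU$ and $\epsilon>0$ there is $\eta>0$ with the following property. For each $R\in Y$ with $|R|_{14a}<\eta$, some $u\in\cU$ satisfies $|u-u_0|_a<\epsilon$ and $\cT B(u)=\cT(B(u_0)+R)$.
\end{lemma}

\begin{proof}
Take smoothing operators $\mathcal S_t$, $t\ge1$, with $|\mathcal S_tv|_{k+j}\le C_{k,j}t^j|v|_k$ and $|v-\mathcal S_tv|_k\le C_{k,j}t^{-j}|v|_{k+j}$ for $j,k\ge0$. Put $t_{i+1}=t_i^{3/2}$, $R_0=R$, and
\begin{gather*}
g_i=\Psi(u_i)\mathcal S_{t_i}R_i,\qquad \xi_i=\mathcal S_{t_i}g_i,\qquad u_{i+1}=u_i+\xi_i,\\
R_{i+1}=R_i-\mathcal S_{t_i}R_i+B'(u_i)(g_i-\xi_i)-\big[B(u_{i+1})-B(u_i)-B'(u_i)\xi_i\big].
\end{gather*}
Then $\cT(B(u_i)+R_i)$ is independent of $i$.

Let $H_i(k)=1+|u_i|_{k+2a}+|R_i|_k$. As long as the iterates stay in $\cU$ and within distance $1$ of $u_0$ in $C^{2a}$, and $|R_i|_0\le1$, the estimates \eqref{eq:tame} give
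\[
|g_i|_a\le Ct_i^a,\qquad |g_i|_{k+a}\le C_kt_i^aH_i(k),\qquad |\xi_i|_k\le C_kt_i^k|R_i|_0.
\]
It follows that
\begin{equation}\label{eq:rec}
H_{i+1}(k)\le C_kt_i^{2a}H_i(k),\qquad
|R_{i+1}|_0\le Ct_i^{2a}|R_i|_0^2+C_kt_i^{a-k}H_i(k).
\end{equation}
Choose $t_0$ large and then $\eta$ small. By induction,
\[
H_i(14a)\le t_i^{5a},\qquad |R_i|_0\le t_i^{-5a}.
\]
Indeed, \eqref{eq:rec} bounds the next values by $Ct_i^{7a}$ and $Ct_i^{-8a}$, whereas $t_{i+1}^{5a}=t_i^{7.5a}$. Also $|\xi_i|_{2a}\le Ct_i^{-3a}$, so the iterates stay as close to $u_0$ in $C^{2a}$ as we wish.

For every fixed $k$, the first inequality in \eqref{eq:rec} gives $H_i(k)=O(t_i^{5a})$, since eventually $C_k\le t_i^{a/2}$. If $|R_i|_0=O(t_i^{-b})$, the second inequality with $k$ large improves the exponent $b$ to $\frac43(b-a)$. Starting from $5a$, these exponents tend to infinity. Hence $\sum_i|\xi_i|_k<\infty$ for every $k$. The limit $u$ is smooth, and it solves the equation because $R_i\to0$ and $B(u_i)\to B(u)$ uniformly.
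\end{proof}

In both applications, $B(u)$ is built from smooth functions of the derivatives of $u$ of order at most $a$, composition with fixed smooth maps, and integration over fixed intervals. The map $\Psi(u)$ is multiplication by a matrix of the same kind, followed by composition with a fixed map. In this situation \eqref{eq:tame} follows from the standard $C^k$ estimates for products and compositions \citep[Section II.2.2]{Ham}.

\subsection{A Universal Periodic Model}

\begin{lemma}\label{lem:periodic}
There is a periodic model $y$ on $\R$, with a finite number $K_*$ of states, such that
\[
D_y(t,t')\le\tfrac12(t'-t)^2\quad\text{for all }t,t',\qquad
D_y(t,t')=\tfrac12(t'-t)^2+O(|t'-t|^{46}).
\]
\end{lemma}

\begin{proof}
Put $a=46$. For $2\pi$-periodic models $y=p(u)$, let
\[
B(u)=\big(\partial_{t'}^jD_y(t,t')|_{t'=t}\big)_{2\le j<a}=\Big(-\sum_ky_k(\log y_k)^{(j)}\Big)_{2\le j<a}.
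\]

We first find a model $y^*$ for which the vectors
\begin{equation}\label{eq:vectors}
y^{(i)}\ \ (0\le i<a),\qquad \big(y_k(\log y_k)^{(j)}\big)_k\ \ (2\le j<a)
\end{equation}
are independent at every $t$. Write $l_j=(\log y_k)^{(j)}$. Then $y_k^{(i)}/y_k$ is a polynomial in $l_1,\dots,l_i$ that reduces to $l_1^i$ when $l_2=l_3=\dots=0$. These polynomials together with $l_2,\dots,l_{a-1}$ are therefore linearly independent. So at any given $t$, finitely many positive periodic functions with suitably chosen derivatives make \eqref{eq:vectors} independent, and this persists nearby. Collect such functions for a finite cover of the circle, multiply them by a small constant, and add one function to make their sum $1$. This gives $y^*$.

If $\sum_ky_k^{(i)}\xi_k\equiv0$ for $0\le i<a$, repeated differentiation gives $\sum_ky_k\xi_k^{(j)}\equiv0$ for $j<a$. Hence
\[
B'(u)\xi=\Big(-\sum_ky_k(\log y_k)^{(j)}\xi_k\Big)_{2\le j<a}.
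\]
For $y$ near $y^*$ in $C^a$, the pointwise minimum-norm solution of these linear equations is a right inverse $\Psi(u)$. Lemma~\ref{lem:NM} applies with $\cT$ the identity.

Fix a smooth $2\pi$-periodic function $\psi$ that equals $s^2/2-s^a$ near $0$ and satisfies $0<\psi(s)<s^2/2$ for $0<|s|\le\pi$. Then $s^2/2-\psi(s)\ge c_0s^a$ on $[-\pi,\pi]$ for some $c_0>0$. Let $\overline D(s)$ be the average of $D_{y^*}(t,t+s)$ over $t$. Since the Fourier coefficients of a smooth function decay faster than every power,
\[
\sum_{j=0}^{M-1}D_{y^*}\Big(t+\frac{2\pi j}M,\,t'+\frac{2\pi j}M\Big)-M\overline D(t'-t)\longrightarrow0
\quad\text{in }C^\infty\text{ as }M\to\infty.
\]
Given $M$, choose $c\ge1$ so that $G=c\psi-M\overline D$ is positive outside $2\pi\mathbb Z$. The family of densities proportional to $e^{-\beta G(t-z)}$, with $z$ on the circle, has divergence $\beta\,\mathbb E[G(t'-t+W)-G(W)]$. Here $W\to0$ in distribution as $\beta\to\infty$. After division by $\beta$, this divergence tends to $G(t'-t)$ in $C^\infty$. For fixed $\beta$, restricting $z$ to a fine grid and renormalizing changes it arbitrarily little in any given $C^k$ norm.

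We thus obtain a positive linear combination of finite-state divergences, containing $D_{y^*}$ with coefficient $1$, that differs from $c\psi(t'-t)$ by an error as small as we wish in $C^{15a}$. By Lemma~\ref{lem:NM}, we can perturb this copy of $y^*$ so that the error has vanishing $t'$-derivatives of order less than $a$ on the diagonal and remains small in $C^a$. Its absolute value is then at most $c_0|t'-t|^a$ for $|t'-t|\le\pi$.

The resulting combination equals $c(t'-t)^2/2+O(|t'-t|^a)$. It is at most $c(t'-t)^2/2$ for $|t'-t|\le\pi$, and hence everywhere by periodicity. A small multiple of it is a finite-state divergence by \eqref{eq:chain}. Rescaling $t$ completes the proof.
\end{proof}

\section{Construction of the Components}
\label{app:blocks}

Throughout this appendix, (A1) and (A2) hold. The compact set $S$ contains the maximizers of $\ell$. By \eqref{eq:rate}, $F$ is a local diffeomorphism near $S$. Since it is the identity on $S$, it is a diffeomorphism from some neighborhood of $S$ onto another.

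\subsection{An Adapted Embedding}

Given an embedding $\Theta\subset\R^d$, we use the induced metric. Let $\Pi_\theta$ be the orthogonal projection onto $T_\theta\Theta$, and $\pi$ the nearest-point projection from a tubular neighborhood. For a function $A(\phi,\theta)$ and a map $R:\Theta\to\Sym_d$, define
\[
w(\phi)=F\phi-\phi,\qquad \cE A(\phi)=\grad A(\phi,F\phi),\qquad \cT R(\phi)=\Pi_{F\phi}R(\phi)w(\phi).
\]
Equation \eqref{eq:M} reads $\cE D_p=(\grad\ell)\circ F$.

Fix a cutoff $\chi_0$ that equals $1$ near $S$ and is supported where the segment from $\phi$ to $F\phi$ lies in the tubular neighborhood. Set
\[
\cB A(\phi)=\chi_0(\phi)\int_0^1\nabla_x^2\big[A(\phi,\pi x)\big]_{x=\phi+sw(\phi)}\,ds.
\]
Then $|\cB A|_k\le C_k|A|_{k+2}$. If $\grad A$ vanishes on the diagonal, as it does for a divergence, then $\cE A=\cT\cB A$ where $\chi_0=1$.

\begin{lemma}\label{lem:embed}
Let $d=2q$ and $\epsilon>0$. There are a smooth embedding $\Theta\subset\R^d$ and a smooth $R_0:\Theta\to\Sym_d$ with $|R_0-\Id|_0<\epsilon$ such that $\cT R_0=(\grad\ell)\circ F$ near $S$, and $R_0(m)-\Hess\ell(m)\succ0$ on $T_m\Theta$ for all $m\in S$.
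\end{lemma}

\begin{proof}
Cover $S$ by finitely many small charts $\psi_i$ as in (A2). In each of them,
\[
\nabla\ell(F\phi)=M_i(\phi)\big(\psi_i(F\phi)-\psi_i(\phi)\big),
\]
where $M_i$ is $I$ plus the average of $\nabla^2\ell$ along the segment. At fixed points, $M_i\succ0$ and $M_i-\nabla^2\ell\succ0$. Let $\omega_i$ be a subordinate partition of unity near $S$, and let $g$ be a Riemannian metric on $\Theta$ equal to $\sum_i\omega_iM_i$ near $S$.

By \citet{Nash54}, every closed Riemannian $q$-manifold has a $C^1$ isometric embedding in $\R^{2q}$. Approximating it in $C^1$ gives a smooth embedding whose induced metric is as close to $g$ as we wish.

Let $P_i=D(\psi_i\circ\pi)(F\phi)$. Taylor's formula gives $\psi_i(F\phi)-\psi_i(\phi)=P_iw+[w]^2$. Hence, by \eqref{eq:sym}, $\grad\ell(F\phi)=Rw$ near $S$ for a symmetric matrix $R=\sum_i\omega_iP_i^TM_iP_i+[w]^1$. Add $\Id-\Pi_{F\phi}$, which $\cT$ annihilates. At $m\in S$ the sum is block diagonal, equal to $g$ on the tangent space and to the identity on the normal space. It is therefore within $\epsilon$ of $\Id$ near $S$. Interpolate to $\Id$ with a cutoff to obtain $R_0$.
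\end{proof}

\subsection{Corrections near the Fixed Points}

\begin{lemma}\label{lem:near}
There are an open neighborhood $U_0$ of $S$, on which $\chi_0=1$, and an open $C^3$ ball $\cU\subset C^\infty(\Theta;\R^{(d+1)^2})$ with the following properties. For $u\in\cU$ we have $J_{p(u)}\succ0$. For $u\in\cU$ and $\epsilon>0$ there is $\eta>0$ such that every smooth $R:\Theta\to\Sym_d$ with $|R|_{42}<\eta$ admits $\tilde u\in\cU$ with
\[
|\tilde u-u|_3<\epsilon,\qquad \cE D_{p(\tilde u)}=\cE D_{p(u)}+\cT R\quad\text{on }U_0.
\]
\end{lemma}

\begin{proof}
\emph{The center of the ball.} On $\R^d$, let $u_k^*(x)=b_k^Tx+\frac12x^TC_kx$. For $(d+1)(d+2)/2$ indices take $C_k=0$, with points $b_k$ on which no nonzero polynomial of degree at most $2$ vanishes identically. For $d(d+1)/2$ further indices take $b_k=0$, with $C_k$ running through a basis of $\Sym_d$. There are $(d+1)^2$ indices in all.

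For $p=p(u^*)$, at any point of $\R^d$, consider the linear functions of $\xi\in\R^{(d+1)^2}$ given by
\begin{equation}\label{eq:moments}
\sigma=\sum_k\xi_kp_k,\quad \gamma=\sum_k\xi_k\nabla p_k,\quad
\alpha=\sum_k\xi_k\nabla^2p_k,\quad \beta=\sum_k\xi_kp_k\nabla^2\log p_k.
\end{equation}
They define an isomorphism onto $\R\times\R^d\times\Sym_d\times\Sym_d$. Indeed, a linear relation between them takes the form $P(b_k+C_kx)+\operatorname{tr}(AC_k)=0$ for all $k$, with $\deg P\le2$ and $A\in\Sym_d$. The first set of indices forces $P=0$, and the second then forces $A=0$. So the relation is trivial.

Extend $u\in C^\infty(\Theta;\R^{(d+1)^2})$ to the tubular neighborhood as $u^*+(u-u^*)\circ\pi$. If $u$ lies in a small $C^3$ ball $\cU$ around $u^*|_\Theta$, then \eqref{eq:moments} with $p=p(u)$ is an isomorphism at every point of $\Theta$, with uniformly bounded inverse. Surjectivity of $\xi\mapsto\gamma$ gives $J_p\succ0$.

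\emph{The linearized equation.} For a function $\xi$ with $\sum_kp_k\xi_k=0$, the derivative of $\cE D_{p(u)}(\phi)$ in the direction $\xi$ is
\begin{equation}\label{eq:lin}
-\sum_kp_k(\phi)\xi_k(\phi)\grad\log p_k(F\phi)-\sum_kp_k(\phi)\grad\xi_k(F\phi).
\end{equation}
Let $U$ be a small neighborhood of $S$ on which $F$ is a diffeomorphism and $\chi_0=1$. We seek $\xi$ compactly supported in $F(U)$ such that, for $\phi\in U$ and $\theta=F\phi$,
\begin{equation}\label{eq:orth}
\sum_k\xi_k(\theta)p_k(\theta)=0,\qquad
\sum_k\xi_k(\theta)p_k(\theta)\nabla\log p_k(F\theta)=0,\qquad
\sum_k\xi_k(\theta)p_k(\phi)=0.
\end{equation}
The second condition then holds at every point of $\Theta$ and removes the first sum in \eqref{eq:lin}. Differentiating the third condition in $\phi$ shows that \eqref{eq:lin} equals $\Gamma v$ on $U$, where
\[
v=\sum_k\xi_k(\theta)\nabla p_k(\phi),\qquad \Gamma=\big(DF(\phi)^{-1}\Pi_\theta\big)^T.
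\]
Thus only the value $\xi(\theta)$ appears.

\emph{Solving the pointwise system.} Write $w=w(\phi)$ and $\Lambda=\int_0^1D(F\circ\pi)(\phi+sw)\,ds$. Then
\[
\phi=\theta-w,\qquad F\theta=\theta+\Lambda w,\qquad \Gamma\Lambda^T=\Pi_\theta+[w]^1.
\]
Evaluate \eqref{eq:moments} at $\theta$. By Taylor's formula, the three sums in \eqref{eq:orth} are
\[
\sigma,\qquad \gamma+\beta_1\Lambda w,\qquad \sigma-\gamma^Tw+\tfrac12w^T\alpha_1w,
\]
where $\alpha_1=\alpha+[w]^1\xi$ and $\beta_1=\beta+[w]^1\xi$ are symmetric. Here $[w]^j\xi$ is a remainder that is also linear in $\xi(\theta)$. Likewise $v=\gamma-\alpha w+[w]^2\xi$. We impose
\begin{equation}\label{eq:system}
\sigma=0,\qquad \gamma+\beta_1\Lambda w=0,\qquad \alpha_1+\beta_1\Lambda+\Lambda^T\beta_1=0.
\end{equation}
These equations imply \eqref{eq:orth}. They also give
\[
v=-\beta\Lambda w+(\beta\Lambda+\Lambda^T\beta)w+[w]^2\xi=\Lambda^T\beta w+[w]^2\xi.
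\]
Since $\Gamma=\Pi_\theta\Gamma$, identity \eqref{eq:sym} yields $\Gamma v=\Pi_\theta\beta_2w$ with $\beta_2=\beta+[w]^1\xi$ symmetric.

Complete \eqref{eq:system} with the equation $\beta_2=\chi(\phi)R(\phi)$, where $\chi$ is a cutoff supported in $U$. This is a square linear system for $\xi(\theta)$. At $w=0$ its left side is $(\sigma,\gamma,\alpha+\beta\Lambda+\Lambda^T\beta,\beta)$, which is invertible. The remainders involve derivatives of $u$ of order at most $3$. So if $U$ is small enough, the system has a uniformly bounded inverse for $\phi\in U$ and $u\in\cU$.

Choose $\chi=1$ on a neighborhood $U_0$ of $S$, and let $\Psi(u)R$ be the solution $\xi$, extended by zero. Then \eqref{eq:lin} equals $\cT R$ on $U_0$. Apply Lemma~\ref{lem:NM} with $a=3$, $B(u)=\cB D_{p(u)}$, and the map $R\mapsto\cT R|_{U_0}$.
\end{proof}

\subsection{Corrections away from the Fixed Points}

\begin{lemma}\label{lem:clock}
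For every open $U\supset S$ there is a continuous $\tau:\Theta\to\R$ such that $0\le\tau\circ F-\tau\le1$ on $\Theta$ and $\tau\circ F-\tau=1$ outside $U$.
\end{lemma}

\begin{proof}
By (A1), some $C>0$ satisfies $C(\ell\circ F-\ell)\ge1$ outside $U$. Put $\tau=\sup_{i\ge0}(C\ell\circ F^i-i)$. Only finitely many $i$ matter, so $\tau$ is continuous. We have $\tau\circ F\ge\tau$ and $\tau=\max(C\ell,\tau\circ F-1)$. Outside $U$, $\tau\circ F-1\ge C\ell\circ F-1\ge C\ell$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $V\subset\Theta$ be compact with $F(V)\cap V=\emptyset$. For $0<\mu<\frac12$, let $f=f_\mu$ be smooth with $|f|_0\le1$ and $|f|_k=O(\mu^{-2k})$. For every smooth $s$ supported in $V$ with $|s|_0\le\frac14$ there is a $7$-state divergence $D^{f,s}$ with the following properties.
\begin{enumerate}
\item[(a)] $|D^{f,0}|_{50}\to0$ as $\mu\to0$.
\item[(b)] For some $\rho>0$ depending only on $V$ and $F$,
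\[
D^{f,s}(\phi,\theta)-D^{f,0}(\phi,\theta)=\mu\,c(s(\phi))+\tfrac\mu2\,s(\phi)f(\theta)
\qquad\text{if }\dist(\theta,F\phi)\le\rho,
\]
where $c$ is a fixed smooth function on $[-\frac14,\frac14]$ with $c(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a compact neighborhood $V_1$ of $V$ with $F(V_1)\cap V_1=\emptyset$. Take cutoffs $\zeta,\chi$ with values in $[0,1]$ such that $\zeta=1$ near $V$, $\operatorname{supp}\zeta\subset V_1$, $\chi=1$ near $F(V)$, and $\operatorname{supp}\chi\cap V_1=\emptyset$. Define nonnegative functions $t$ and $r_\pm$ by
\[
(1-s^2)(1-t^2)=1-\zeta^2/4,\qquad -\tfrac12\log(1-r_\pm^2)=\chi^2(2\pm f).
\]
They are smooth: $t=\zeta/2$ outside $V$, $t^2\ge\frac15$ near $V$, and $r_\pm$ is $\chi$ times a positive smooth function.

With probability $1-P$, where $P=\mu^{101-100\zeta}$, the hidden variable takes an idle state. Otherwise a label is drawn from $z=\frac14(1+s,1-s,1+t,1-t)$. The first label is split according to $y^+=\frac12(1+r_+,1-r_+)$, and the second according to $y^-=\frac12(1+r_-,1-r_-)$. By \eqref{eq:chain},
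\[
D^{f,s}=D_{(P,1-P)}+P(\phi)\Big[D_z+\frac{1+s(\phi)}4D_{y^+}+\frac{1-s(\phi)}4D_{y^-}\Big].
\]
If $\phi\notin\operatorname{supp}\chi$, then $D_{y^\pm}(\phi,\theta)=\chi(\theta)^2(2\pm f(\theta))$.

For (a), take $s=0$. Both $D_{(P,1-P)}$ and $P(\phi)D_z$ are $O(\mu|\log\mu|^{k+1})$ in $C^k$. The remaining term equals $P(\phi)\chi(\theta)^2$ for $\phi\notin\operatorname{supp}\chi$. For $\phi\notin V_1$ it is $O(\mu^{101-2k})$ in $C^k$. These two open sets cover $\Theta$.

For (b), choose $\rho$ so that, when $\dist(\theta,F\phi)\le\rho$, the points $\phi$ and $\theta$ are not both in $V_1$, and $\chi(\theta)=1$ if $\phi\in V$. If $\phi\notin V_1$, then $D_z=-\frac14\log(1-\zeta(\theta)^2/4)$, which does not depend on $s$. If $\theta\notin V_1$, then $D_z=\sum_jz_j(\phi)\log(4z_j(\phi))$, whose change from the case $s=0$ is a fixed function $c(s(\phi))$. Since $P=\mu$ on $V$, the formula follows.
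\end{proof}

\subsection{Suppression of Competing Maxima}

\begin{lemma}\label{lem:barrier}
Let $Z\subset\Theta\times\Theta$ be compact and disjoint from both the diagonal and the graph of $F$. There are functions $H_r$, each a sum of $8d+5$ two-state divergences, such that as $r\to\infty$, $H_r\to\infty$ uniformly on $Z$ and $H_r\to0$ in $C^\infty$ on a fixed neighborhood of the graph.
\end{lemma}

\begin{proof}
\emph{Step 1.} We construct $8d+5$ continuous functions $T$ with $T\circ F-T\le1$ such that every $(\phi,\theta)\in Z$ satisfies $T(\theta)-T(\phi)>1$ for one of them.

Choose $M$ with $M\|\theta-\phi\|_\infty>1$ and $M\|\theta-F\phi\|_\infty>1$ on $Z$. Apply Lemma~\ref{lem:clock} with $U=\{M\|w\|_\infty<1\}$. The resulting $\tau$ is the first function.

Let $\psi:\R\to\R$ equal $j$ on $[2j,2j+\frac12]$ and $j+2$ on $[2j+\frac58,2j+\frac{15}8]$ for each integer $j$, and be linear in between. Fix $C>1+M\max_{x,x'\in\Theta}\|x-x'\|_\infty$. For $b\in\{0,\frac12,1,\frac32\}$ and $\sigma\in\{0,\pm e_1,\dots,\pm e_d\}$, where $e_i$ is the standard basis, put
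\[
g(x)=M\sigma^Tx-C\psi(\tau(x)-b),\qquad T=\sup_{i\ge0}\,(g\circ F^i-i).
\]
The supremum is a finite maximum, $T\ge g$, and $T\circ F-T\le1$.

Let $(\phi,\theta)\in Z$. We may assume $\tau(\theta)\le\tau(\phi)+1$. Choose $b$ and $j$ with $\tau(\theta)-b\in[2j,2j+\frac12]$. It suffices to find $\sigma$ such that
\begin{equation}\label{eq:orbit}
g(F^i\phi)-i<g(\theta)-1\qquad\text{for all }i\ge0.
\end{equation}
The numbers $t_i=\tau(F^i\phi)-b$ are non-decreasing and at least $2j-1$. Hence $\psi(t_i)\ge j$, and $\psi(t_i)\ge j+1$ unless $t_i$ lies in $W=(2j-\frac18,2j+\frac58)$. If $t_i\notin W$, then \eqref{eq:orbit} holds for every $\sigma$ by the choice of $C$.

The indices with $t_i\in W$ are consecutive. If there are none, or if the first one $i_0$ is at least $2$, take $\sigma=0$. If $i_0\le1$, choose $\sigma$ with $M\sigma^T(\theta-F^{i_0}\phi)>1$. Since $W$ has length less than $1$, each step between two of these indices starts in $U$. So, for $t_i\in W$,
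\[
g(F^i\phi)-i\le M\sigma^TF^{i_0}\phi+(i-i_0)-Cj-i<g(\theta)-1.
\]
This proves \eqref{eq:orbit}.

By compactness of $Z$, the inequality $\max_T[T(\theta)-T(\phi)]>1$ holds with a uniform margin. After rescaling, smoothing and adding constants, we obtain smooth positive functions $T$ and an integer $k\ge4$ with
\begin{equation}\label{eq:gap}
T\circ F-T<k-3\ \text{ for all }T,\qquad \max_T\,[T(\theta)-T(\phi)]>k+3\ \text{ on }Z.
\end{equation}

\emph{Step 2.} Set $v_j=r^{j+1}$ for $0\le j<k$, and $v_{j+k}=e^{2v_j}$ for $j\ge0$. As $r\to\infty$, induction gives $v_{j+1}/v_j\to\infty$ for each $j$. Consequently
\begin{equation}\label{eq:tower}
\log v_i=o(v_j)\qquad\text{whenever }i<j+k.
\end{equation}
Define $v(t)=v_j+(v_{j+1}-v_j)\zeta(t-j)$ on $[j,j+1]$, where $\zeta$ is a fixed smooth non-decreasing function equal to $0$ near $0$ and to $1$ near $1$. Only finitely many $j$ meet the ranges of the functions $T$.

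On $[j,j+1]$, the $l$th derivative of $e^{-v}$ is $O(v_{j+1}^le^{-v_j})$, which tends to $0$. The two-state model $(e^{-v},1-e^{-v})$ therefore has divergence
\[
e^{-v(t)}\big(v(t')-v(t)\big)+o(1),
\]
with remainder tending to $0$ in $C^\infty$. Let $t\in[j,j+1]$. If $t'<t+k-3$, each derivative of the main term is bounded by a constant times $e^{-v_j}$ times a power of $v_{j+k-1}$. It tends to $0$ by \eqref{eq:tower}. If $t'>t+k+3$, the main term is at least $e^{-v_{j+1}}(e^{2v_{j+1}}-v_{j+1})$, which tends to infinity.

Compose this model with each $T$, and let $H_r$ be the sum of the divergences. The conclusion follows from \eqref{eq:gap}.
\end{proof}

\section{Proofs of Theorems and Propositions}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By definition, (c) implies (b). Assume (b). If $F\phi\ne\phi$, then $\ell(F\phi)\ge Q(F\phi|\phi)>Q(\phi|\phi)=\ell(\phi)$, which is (A1). In a chart near a fixed point, $\nabla Q(\phi|\phi)=\nabla\ell(\phi)$ and $\nabla Q(F\phi|\phi)=0$. Hence (A2) holds with
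\[
I(\phi)=-\int_0^1\nabla^2Q\big(\phi+s(F\phi-\phi)\,\big|\,\phi\big)\,ds.
\]

Now assume (a). Let $n_1,\dots,n_{d^2}$ list the vectors $e_i$ and $e_i\pm e_k$ ($i<k$) in $\R^d$, where $d=2q$. The matrices $n_jn_j^T$ span $\Sym_d$ and sum to $(2d-1)\Id$. So every $R$ near $\Id$ equals $\sum_ja_jn_jn_j^T$ with positive coefficients that are affine in $R$. Apply Lemma~\ref{lem:embed} with $\epsilon$ so small that this holds within distance $2\epsilon$ of $\Id$. Take $U_0$ and $\cU$ from Lemma~\ref{lem:near}, and let $u^*$ be the center of $\cU$. Fix the constant $\eta$ of that lemma at $u^*$, for any tolerance.

We choose parameters $\delta,N,\mu,r$ in this order.

\medskip\noindent\textbf{Step 1: an approximate solution near $S$.}
For small $\delta\in(0,\frac14)$, write
\[
R_1=R_0-\delta\cB D_{p(u^*)}=\sum_ja_jn_jn_j^T
\]
with smooth $a_j>0$. For large $N$, draw a label $j$ with probability $z_j=2a_j/N^2$, and an idle label with the remaining probability. Given $j$, draw a state from $y(Nn_j^T\theta)$, where $y$ is the model of Lemma~\ref{lem:periodic}. One half of the resulting divergence is
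\[
D_{\rm osc}=\tfrac12D_z+\sum_j\frac{a_j(\phi)}{N^2}\,D_y(Nn_j^T\phi,\,Nn_j^T\theta).
\]
Here $|D_z|_k=O(N^{-2})$ for every $k$, and $|D_{\rm osc}|_0=O(N^{-2})$.

Put $Q_u(\theta|\phi)=\ell(\theta)-\delta D_{p(u)}(\phi,\theta)-D_{\rm osc}(\phi,\theta)$. We claim that, for $\delta$ small and then $N$ large, there are $c_1>0$ and an open $U_1\supset S$ such that, for all $u\in\cU$,
\begin{equation}\label{eq:margins}
Q_u(F\phi|\phi)\ge\ell(\phi)+c_1\|w\|^2\ \text{ on }\Theta,\qquad
\Hess Q_u(F\phi|\phi)\preceq-c_1\Id\ \text{ on }U_1.
\end{equation}

By Lemma~\ref{lem:embed}, for $\phi$ near $S$ the function $\ell(\theta)-\frac12(\theta-\phi)^TR_0(\phi)(\theta-\phi)$ has a critical point at $F\phi$ and a uniformly negative Hessian nearby. Comparing its values at $F\phi$ and $\phi$ gives
\[
\ell(F\phi)-\ell(\phi)\ge\tfrac12w^TR_0w+c_2\|w\|^2
\]
on a neighborhood $U_*$ of $S$. Both $U_*$ and $c_2>0$ are independent of $\delta$ and $N$. Outside $U_*$, $\ell\circ F-\ell$ has a positive lower bound. On the other hand, the upper bound in Lemma~\ref{lem:periodic} shows that
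\[
(\delta D_{p(u)}+D_{\rm osc})(\phi,F\phi)\le\tfrac12w^TR_0w+O(\delta+N^{-2})\|w\|^2,
\]
and the left side is also $O(\delta+N^{-2})$ uniformly. This proves the first inequality in \eqref{eq:margins}.

At $(m,m)$ with $m\in S$, the Hessian of $D_{\rm osc}$ is the restriction of $R_0(m)$ up to $O(\delta+N^{-2})$. The Hessian of $\delta D_{p(u)}$ is $O(\delta)$ everywhere, uniformly in $u$. The second inequality follows from Lemma~\ref{lem:embed} and continuity, with $U_1$ depending on $N$.

Fix $\delta$, and fix $N$ so large that also $|\cB D_z|_{42}<\delta\eta/3$. The expansion in Lemma~\ref{lem:periodic} gives
\[
\cE D_{\rm osc}=\cT\big(R_1+R_2+\tfrac12\cB D_z\big)\quad\text{on }U_0,
\]
where $R_2=[w]^{44}$ is symmetric. Derivatives of $R_2$ of order $i\le42$ are $O(\dist(\cdot,S)^{44-i})$. For small $t>0$ there is a cutoff $\chi_1$ equal to $1$ near $S$, supported within distance $t$ of $S$, with $|\chi_1|_i=O(t^{-i})$. Then $|\chi_1R_2|_{42}=O(t^2)$. Fix $t$ so that this norm is less than $\delta\eta/3$. Shrink $U_1$ so that $U_1\subset U_0$, and so that $\chi_1=1$ and $\cT R_0=(\grad\ell)\circ F$ on $U_1$.

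\medskip\noindent\textbf{Step 2: making $F\phi$ a local maximizer for every $\phi$.}
Choose an open $U_2\supset S$ with closure in $U_1$, and apply Lemma~\ref{lem:clock} to $U_2$. The three compact sets
\[
V_b=\big\{\phi\notin U_2:\ \tau(\phi)\in b+[0,\tfrac34]+2\mathbb Z\big\},\qquad b\in\{0,\tfrac23,\tfrac43\},
\]
satisfy $F(V_b)\cap V_b=\emptyset$, and their interiors cover $\Theta\setminus U_1$. Take smooth $\omega_b\ge0$ supported in $V_b$ such that $\omega=\sum_b\omega_b\le1$, with equality outside $U_1$.

Apply Lemma~\ref{lem:far} to each $V_b$ and each of the functions $f=\cos(\theta_i/\mu^2)$ and $f=\sin(\theta_i/\mu^2)$, $1\le i\le d$. Give each of these $6d$ models the weight $\lambda=1/(100d)$, and let $A_\mu=\lambda\sum D^{f,0}$. For small $\mu$ we have $|\cB A_\mu|_{42}<\delta\eta/3$. Lemma~\ref{lem:near} then provides $u\in\cU$ with
\[
\delta\cE D_{p(u)}=\delta\cE D_{p(u^*)}-\cT\big(\chi_1R_2+\tfrac12\cB D_z+\cB A_\mu\big)\quad\text{on }U_0.
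\]
The residual $E=\cE(Q_u-A_\mu)$ therefore vanishes on $U_1$. It is smooth, bounded uniformly in $\mu$, and satisfies $\omega E=E$.

Put $v=2\mu E/\lambda$, so that $|v_i|<\frac18$ for small $\mu$. By the angle addition formulas, we can choose the functions $s$, each a multiple of the corresponding $\omega_b$ and bounded by $\frac14$, so that the terms $\frac{\lambda\mu}2s(\phi)f(\theta)$ add up to
\[
\frac{\lambda\mu}2\,\omega(\phi)\sum_{i=1}^d\Big[v_i(\phi)\sin\frac{\theta_i-(F\phi)_i}{\mu^2}-\frac18\cos\frac{\theta_i-(F\phi)_i}{\mu^2}\Big].
\]
At $\theta=F\phi$, the ambient gradient of this expression is $E(\phi)$. Since this vector is tangent, the Hessian on $\Theta$ is the restriction of the ambient Hessian, which is $\lambda\omega(\phi)\mu^{-3}\Id/16$.

Let $D=\delta D_{p(u)}+D_{\rm osc}+\lambda\sum D^{f,s}$ and $Q=\ell-D$. For small $\mu$,
\begin{equation}\label{eq:local}
\grad Q(F\phi|\phi)=0,\qquad \Hess Q(F\phi|\phi)\prec0,\qquad Q(F\phi|\phi)\ge\ell(\phi)+\tfrac{c_1}2\|w\|^2
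\end{equation}
for all $\phi$. The first statement holds by construction. The second follows from \eqref{eq:margins} on $U_1$, and from the term of order $\mu^{-3}$ outside $U_1$. For the third, note that $A_\mu(\phi,F\phi)=o(1)\|w\|^2$. The terms involving $s$ are $O(\mu)$ and vanish on $U_2$, and $\|w\|$ is bounded below outside $U_2$. Fix such a $\mu$.

\medskip\noindent\textbf{Step 3: making the maximum global.}
Choose $\rho_1>0$ smaller than the injectivity radius and than the radii $\rho$ of Lemma~\ref{lem:far}, such that $\Hess Q\preceq-c_3\Id$ for $\dist(\theta,F\phi)\le\rho_1$, with $c_3>0$. By \eqref{eq:local}, for small $c_4>0$ the compact set
\[
Z=\big\{(\phi,\theta):\ \dist(\theta,F\phi)\ge\rho_1,\ \ \ell(\theta)\ge Q(F\phi|\phi)-c_4\big\}
\]
misses the diagonal as well as the graph. Take $H_r$ from Lemma~\ref{lem:barrier}. For some $\rho_2\in(0,\rho_1)$, it tends to $0$ in $C^\infty$ on $\{\dist(\theta,F\phi)\le\rho_2\}$.

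We have $\cE H_r=\cT R^{(r)}$ with $R^{(r)}\to0$ in $C^\infty$. Indeed, sufficiently near $S$ we may use $\cB H_r$. Away from $S$, write $\cE H_r=\|w\|^2(\cE H_r/\|w\|^2)$ and use \eqref{eq:sym}. A fixed cutoff joins the two choices.

Lemma~\ref{lem:near}, now applied at $u$, gives $u_r\to u$ in $C^3$ such that
\[
\cE\big(\delta D_{p(u)}-\delta D_{p(u_r)}-\lambda H_r\big)
\]
vanishes on $U_0$. This smooth residual tends to $0$ uniformly on $\Theta$. Add $2\mu/\lambda$ times it to $v$, and let $s_r$ be the corresponding functions. They are admissible for large $r$. The function
\[
D_r=\delta D_{p(u_r)}+D_{\rm osc}+\lambda\sum D^{f,s_r}+\lambda H_r
\]
then satisfies $\cE D_r=(\grad\ell)\circ F$ on all of $\Theta$. By Lemma~\ref{lem:far}(b), $D_r-\lambda H_r-D$ tends to $0$ uniformly on $\{\dist(\theta,F\phi)\le\rho_1\}$, together with its first two derivatives in $\theta$.

Let $Q_r=\ell-D_r$, so that $Q_r(F\phi|\phi)\to Q(F\phi|\phi)$ uniformly. For large $r$ and all $\theta\ne F\phi$ we have $Q_r(\theta|\phi)<Q_r(F\phi|\phi)$, by the following four cases.
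\begin{itemize}
\item If $\dist(\theta,F\phi)\le\rho_2$, then $Q_r(\cdot|\phi)$ is strictly concave along the geodesic from its critical point $F\phi$ to $\theta$.
\item If $\rho_2\le\dist(\theta,F\phi)\le\rho_1$, then $Q_r(\theta|\phi)\le Q(F\phi|\phi)-c_3\rho_2^2/2+o(1)$, because $H_r\ge0$.
\item If $(\phi,\theta)\in Z$, then $Q_r(\theta|\phi)\le\max\ell-\lambda H_r(\phi,\theta)$, which tends to $-\infty$ uniformly.
\item Otherwise, $Q_r(\theta|\phi)\le\ell(\theta)<Q(F\phi|\phi)-c_4$.
\end{itemize}
The Hessian of $Q_r(\cdot|\phi)$ at $F\phi$ is negative definite. The Hessian of $D_r$ on the diagonal is at least $\delta J_{p(u_r)}\succ0$. So $Q_r$ is a regular surrogate.

Finally, the weights sum to $\delta+\frac12+\lambda(14d+5)<1$. By \eqref{eq:chain}, $D_r$ is the divergence of a model with
\[
1+(d+1)^2+(1+K_*d^2)+42d+2(8d+5)
\]
states. Since $d=2q$ and $K_*$ is an absolute constant, this is at most $C_0q^2$. \qed

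\subsection{Proofs of Proposition~\ref{prop:check} and Corollary~\ref{cor:appl}}
\label{app:appl}

\begin{proof}[Proof of Proposition~\ref{prop:check}]
Work in a chart, with $w=F\phi-\phi$. In case (a), $Dw(m)=I(m)^{-1}\nabla^2\ell(m)$ is invertible, so $w$ is a coordinate system near $m$. The function $\nabla\ell-I(m)w$ vanishes at $m$ together with its derivative, and hence has the form $[w]^2$. In case (b), inverting the retraction gives $g^{-1}\nabla\ell=w+[w]^2$, so $\nabla\ell=gw+[w]^2$. In both cases \eqref{eq:sym} gives (A2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:appl}]
(a) Taylor's formula along the geodesic gives $\ell(F\phi)\ge\ell(\phi)+\frac\eta2\|\grad\ell(\phi)\|^2$. So (A1) holds, and the fixed points are the critical points. Apply Proposition~\ref{prop:check}(b) to the given metric divided by $\eta$, and then Theorem~\ref{thm:main}.

(b) Write $f=\widehat f_h$ and $\ell=\log f$. Since $f$ is convex on the unit ball,
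\[
f(Fx)-f(x)\ge\nabla f(x)^T(Fx-x)=\tfrac12\|\nabla f(x)\|\,\|Fx-x\|^2.
\]
This gives (A1). At a fixed point $m$, $\nabla f(m)$ is a positive multiple of $m$. Near $m$, let $g$ be the round metric multiplied by $x^T\nabla f(x)/f(x)$, and let $\mathrm{Ret}_x(v)=(x+v)/\|x+v\|$. Then $Fx=\mathrm{Ret}_x(\grad_g\ell(x))$. On $T_m\Omega_q$,
\[
\Hess\ell(m)=\frac{\nabla^2f(m)-m^T\nabla f(m)\,\Id}{f(m)},
\qquad\text{so}\qquad
g+\Hess\ell=\frac{\nabla^2f(m)}{f(m)}.
\]
If this form is positive definite at each fixed point, Proposition~\ref{prop:check}(b) and Theorem~\ref{thm:main} apply.

Conversely, (A2) forces $DF(m)=\Pi_m\nabla^2f(m)/\|\nabla f(m)\|$ to be invertible on $T_m\Omega_q$. Since $\nabla^2f(m)\succeq0$, its restriction is then positive definite. Finally, $\nabla^2f(m)$ is a positive multiple of $\sum_iL''((1-m^TX_i)/h^2)X_iX_i^T$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
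\label{app:lower}

Work in a chart centered at $0$, and put $s_q=q(q+1)/2$. The $k$-jet of $J_p$ at $0$ is a smooth function of the $(k+1)$-jet of $p$. For large $k$ and every $K\le s_q$,
\[
(K-1)\binom{q+k+1}{q}<s_q\binom{q+k}{q}.
\]
The two sides are the dimensions of the respective jet spaces. So the $k$-jets obtained from models with $K\le s_q$ form a null set. Choose a Riemannian metric $g$ on $\Theta$ whose $k$-jet at $0$ lies outside this set.

Let $v_j$ be unit vectors having every unit vector as a subsequential limit. Put $x_j=4^{-j}v_j$ and $r_j=4^{-j^2-1}$. For $j\ge j_0$, the balls with centers $x_j$ and radii $r_j$ are disjoint and lie in the chart. With a nonzero smooth radial function $b$ supported in the unit ball, define
\[
\ell(x)=\sum_{j\ge j_0}c_j\,b\Big(\frac{x-x_j}{r_j}\Big),
\]
extended by zero to $\Theta$. Choose $c_j>0$ so small that the series converges in $C^\infty$ and $\|\Hess\ell\|_{\rm op}<1$. All derivatives of $\ell$ vanish at $0$. By the proof of Corollary~\ref{cor:appl}(a), $F\phi=\exp_\phi(\grad\ell(\phi))$ satisfies (A1) and (A2).

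Suppose that $p$ solves \eqref{eq:M}. In the chart, with $w=F\phi-\phi$,
\[
\nabla\ell(F\phi)=J_p(\phi)w+O(\|w\|^2),\qquad w=g(\phi)^{-1}\nabla\ell(\phi)+O(\|\nabla\ell(\phi)\|^2).
\]
Call a sequence negligible if it is $O(\|x_j\|^l)$ for every $l$. For each coordinate vector $e_i$, the $j$th ball contains a point $\phi_j$ with $\nabla\ell(\phi_j)=\gamma_je_i$ and $\gamma_j\ne0$. The sequences $\gamma_j$, $r_j$ and $\sup_{\|x\|\le2\|x_j\|}\|\nabla^2\ell(x)\|$ are all negligible. Evaluate the two identities at $\phi_j$ and divide by $\gamma_j$. This shows that $(J_pg^{-1}-\Id)(\phi_j)\,e_i$ is negligible. Since $i$ is arbitrary and $\|\phi_j-x_j\|\le r_j$, the sequence $(J_p-g)(x_j)$ is negligible too.

If $J_p-g$ had a first nonzero homogeneous Taylor term at $0$, that term would vanish at every subsequential limit of $v_j$, hence on the whole unit sphere. This is impossible. So $J_p$ and $g$ have the same $k$-jet at $0$, and the choice of $g$ forces $K\ge s_q+1$. \qed

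\end{document}
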